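\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Nonuniform complete observability and output feedback]
{Nonuniform complete observability; a short proof of its preservation by output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huerta proved that the nonuniform complete observability of a finite dimensional linear system on the half-line is preserved by output feedback, under exponential bounds on the plant, the gain and the output matrix. We give a proof that uses no growth estimate and assumes only measurable, locally bounded coefficients. It rests on the fact that this property, whose definition lets the minimal length of the observation window depend freely on the initial time, is equivalent to complete observability. An independent short argument shows that, under Huerta's hypotheses, the feedback also preserves that minimal length and the nonuniformity exponents.
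\end{abstract}

\maketitle

\section{Introduction}

\subsection{State of art}
\textit{Observability}, which goes back to Kalman \cite{Kalman}, asks whether the output of a system determines its state. We study it for the linear time-varying system
\begin{equation}\label{open}
\dot x(t)=A(t)x(t),\qquad y(t)=C(t)x(t),\qquad t\ge0,
\end{equation}
also called the pair $(A,C)$. If an input term $B(t)u(t)$ is added and the loop is closed by the \textit{output feedback} $u=-F(t)y$, then, with $K:=BF$, one obtains the pair $(A-KC,C)$:
\begin{equation}\label{closed}
\dot x(t)=\bigl(A(t)-K(t)C(t)\bigr)x(t),\qquad y(t)=C(t)x(t).
\end{equation}

\subsubsection{\textnormal{\textbf{Classical and uniform framework}}}
It is classical that output feedback does not affect \textit{complete observability} (CO), because the feedback is inactive along a trajectory whose output is zero. For \textit{uniform} complete observability the corresponding statement needs bounds on the gain and estimates of the Gramian. We refer to \cite[Lemma 2.5.2]{SB}, \cite[Lemma 4.8.1]{IS} and to Zhang and Zhang \cite{ZZ}, who also discuss some issues in earlier results.

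\subsubsection{\textnormal{\textbf{Nonuniform framework}}}
Following the work \cite{HMR} on controllability, Huerta \cite{H} introduced \textit{nonuniform complete observability} (NUCO), recalled in Definition \ref{defNUCO}. His main result \cite[Theorem 4.1]{H} says that \eqref{open} is NUCO if and only if \eqref{closed} is NUCO, provided that for all $t,\tau\ge0$
\begin{equation}\label{H1}
\|\Phi_A(t,\tau)\|\le K_0e^{a|t-\tau|+\varepsilon\tau},\qquad
\|K(t)\|\le\mathcal Ke^{\delta t},\qquad
\|C(t)\|\le\mathcal Ce^{-\gamma t},
\end{equation}
where $\Phi_A$ is the transition matrix of \eqref{open} and the constants are positive, with
\begin{equation}\label{H2}
a<\varepsilon+\delta<\gamma .
\end{equation}

The proof adapts \cite{ZZ}. It first establishes a growth bound for the closed loop transition matrix. It then derives two quadratic inequalities involving the closed loop Gramian and solves them, one of them in three cases. Huerta and Monz\'on \cite[Theorem 8]{HM2} use the same scheme for a variant on the whole line, with a decaying gain and a second Gramian in the definition. Here we work with the definition of \cite{H}.

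\subsection{Novelty of this work}
We prove Huerta's theorem without \eqref{H1} and \eqref{H2}, for all measurable and locally bounded $A$, $C$, $K$ (Theorem \ref{main}). The new step is a compactness argument showing that NUCO is equivalent to CO (Theorem \ref{equiv}). The classical remark on zero outputs then finishes the proof.

In \cite{H,HM1,HM2}, NUCO is described as strictly stronger than CO. With the definition as stated this is not so, because the minimal window length $\sigma_0(t)$ is allowed to grow with the initial time $t$. We check this directly on the example proposed in \cite{HM1} to separate the two notions.

One may therefore wish to restrict $\sigma_0$, and the proof in \cite{H} does leave $\sigma_0$ unchanged. To cover this reading as well, we show independently that under \eqref{H1}--\eqref{H2} the two Gramians are comparable up to constant factors (Theorem \ref{quant}). This preserves $\sigma_0$ and both exponents $\nu_0,\nu_1$ of the definition, whereas \cite{H} replaces $\nu_0$ by $2\nu_0+\nu_1$. The idea of comparing the two outputs by variation of constants and the Cauchy--Schwarz inequality comes from the uniform theory \cite{SB,IS,ZZ}. We shorten the argument by applying Gronwall's inequality to the outputs. A single identity then gives both implications, with no closed loop growth bound, quadratic inequality or case distinction.

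\subsection{Notations}
Throughout, $A$, $C$ and $K$ are real matrix functions on $[0,+\infty)$, of sizes $n\times n$, $m\times n$ and $n\times m$, which are measurable and bounded on bounded intervals. Solutions are absolutely continuous on bounded intervals and satisfy their equations almost everywhere. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Symmetric matrices are ordered as quadratic forms, and $M>0$ means that $M$ is positive definite. The least integer not smaller than $t$ is $\lceil t\rceil$.

\subsection{Structure of the article}
Section 2 recalls the definitions. The proof of the main result consists of Subsections 3.1 and 4.1. Subsection 3.2 (the example) and Subsection 4.2 (the comparison of Gramians) are complements on which that proof does not depend. Section 5 contains final comments.

\section{Observability: basic notions and nonuniform preliminaries}

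For $0\le t_0\le t_1$, the \textit{observability Gramian} of \eqref{open} is the symmetric matrix $M_A(t_0,t_1)$ determined by
\begin{equation}\label{gram}
v^TM_A(t_0,t_1)v=\int_{t_0}^{t_1}|C(s)\Phi_A(s,t_0)v|^2\,ds,\qquad v\in\mathbb R^n .
\end{equation}
It is continuous in $(t_0,t_1)$, since $\Phi_A$ is continuous and $C$ is locally bounded. The Gramian of \eqref{closed} is denoted by $M_{A-KC}$.

\begin{remark}\label{zero}
By \eqref{gram}, $M_A(t_0,t_1)>0$ if and only if $x\equiv0$ is the only solution of
\[
\dot x=Ax,\qquad Cx=0\qquad\text{a.e. on }[t_0,t_1].
\]
A solution of $\dot x=Ax$ that vanishes at one point vanishes identically. Hence, if the Gramian of an interval is positive definite, so is that of any interval containing it.
\end{remark}

\begin{definition}
The pair $(A,C)$ is completely observable \textnormal{(CO)} if for each $t_0\ge0$ there is $t_1>t_0$ with $M_A(t_0,t_1)>0$.
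\end{definition}

\begin{definition}[{\cite[Definition 3.1]{H}}]\label{defNUCO}
The pair $(A,C)$ is nonuniformly completely observable \textnormal{(NUCO)} if there are numbers $\nu_0,\nu_1\ge0$ and functions $\vartheta_0,\vartheta_1,\sigma_0\colon[0,+\infty)\to(0,+\infty)$ such that
\begin{equation}\label{nuco}
\vartheta_0(\sigma)e^{-2\nu_0t}I\le M_A(t,t+\sigma)\le\vartheta_1(\sigma)e^{2\nu_1t}I
\end{equation}
whenever $t\ge0$ and $\sigma\ge\sigma_0(t)$.
\end{definition}

\section{Nonuniform complete observability; characterization and example}

\subsection{Equivalence with complete observability}
The idea is to choose $\sigma_0$ so that, for each fixed $\sigma$, the estimate \eqref{nuco} concerns only a bounded set of initial times.

\begin{theorem}\label{equiv}
Let $A$ and $C$ be measurable and locally bounded. Then $(A,C)$ is \textnormal{NUCO}, in the sense of Definition \ref{defNUCO}, if and only if it is \textnormal{CO}.
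\end{theorem}

\begin{proof}
The lower bound in \eqref{nuco} gives CO. Conversely, assume CO. For each integer $k\ge0$ choose $T_k>k$ with $M_A(k,T_k)>0$, and put
\[
\sigma_0(t):=T_{\lceil t\rceil},\qquad \nu_0=\nu_1:=0 .
\]

Fix $\sigma\ge0$. Only finitely many $k$ satisfy $T_k\le\sigma$. If there is none, nothing is required at this $\sigma$ and we set $\vartheta_0(\sigma)=\vartheta_1(\sigma):=1$. Otherwise, let $k$ be the largest one. For $t\in[0,k]$ the interval $[t,t+\sigma]$ contains $[k,T_k]$. By Remark \ref{zero}, the continuous function
\[
(t,v)\longmapsto v^TM_A(t,t+\sigma)v
\]
is therefore positive on the compact set $[0,k]\times\{|v|=1\}$. Let $\vartheta_0(\sigma)>0$ be its minimum and $\vartheta_1(\sigma)$ its maximum. If $\sigma\ge\sigma_0(t)$, then $t\le\lceil t\rceil\le k$ by the choice of $k$, so \eqref{nuco} holds.
\end{proof}

\subsection{An example}
In \cite[Subsection 4.3]{HM1}, the scalar system
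\[
\dot x=tx,\qquad y=-\sqrt{2(t-1)}\,e^{-t+\frac12}x,\qquad t\ge1,
\]
is presented as CO but not NUCO on $[1,+\infty)$. Its Gramian is
\[
M_A(t,t+\sigma)=e^{-t^2}\int_t^{t+\sigma}2(s-1)e^{(s-1)^2}ds
=e^{1-2t}\bigl(e^{\sigma^2+2(t-1)\sigma}-1\bigr),
\]
and consequently
\[
e^{-2\sigma}\le M_A(t,t+\sigma)\le e^{3\sigma^2}\qquad\text{for }1\le t\le\sigma .
\]
Thus \eqref{nuco} does hold, with $\sigma_0(t)=t$ and $\nu_0=\nu_1=0$. The definition in \cite{HM1} asks for bounds of the same form on a second Gramian, which here equals $e^{-\sigma^2-2t\sigma}M_A(t,t+\sigma)$. They hold too, since the extra factor lies in $[e^{-3\sigma^2},1]$ for $1\le t\le\sigma$.

What the example does exclude is a \emph{bounded} $\sigma_0$. Indeed, for fixed $\sigma>\nu_1+1$ the Gramian grows like $e^{2(\sigma-1)t}$, which violates the upper bound in \eqref{nuco} for large $t$.

\section{Conservation of observability by output feedback}

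\subsection{Main result}
The following statement contains \cite[Theorem 4.1]{H}, which is the case where \eqref{H1}--\eqref{H2} hold.

\begin{theorem}\label{main}
Let $A$, $C$ and $K$ be measurable and locally bounded. Then $(A,C)$ is \textnormal{NUCO} if and only if $(A-KC,C)$ is \textnormal{NUCO}, both in the sense of Definition \ref{defNUCO}.
\end{theorem}

\begin{proof}
On any interval, the problems
\[
\dot x=Ax,\quad Cx=0\qquad\text{and}\qquad \dot x=Ax-KCx,\quad Cx=0
\]
have the same solutions. By Remark \ref{zero}, $M_A(t_0,t_1)>0$ if and only if $M_{A-KC}(t_0,t_1)>0$. Hence one pair is CO if and only if the other is, and Theorem \ref{equiv}, applied to both pairs, gives the result.
\end{proof}

\subsection{Preservation of the window length and of the exponents}
The preceding proof may replace a given $\sigma_0$ by a larger function. Under the hypotheses of \cite{H} this can be avoided. The next argument does not use Section 3 and is by itself a second proof of \cite[Theorem 4.1]{H}.

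\begin{theorem}\label{quant}
Assume \eqref{H1}--\eqref{H2} and put $q:=K_0\mathcal K\mathcal C/(\gamma-\varepsilon-\delta)$. Then, for all $t\ge0$ and $\sigma>0$,
\begin{equation}\label{compare}
(1+q)^{-2}M_A(t,t+\sigma)\le M_{A-KC}(t,t+\sigma)\le(1+qe^q)^2M_A(t,t+\sigma).
\end{equation}
In particular, if one of the pairs $(A,C)$ and $(A-KC,C)$ is \textnormal{NUCO}, then so is the other, with the same $\sigma_0,\nu_0,\nu_1$ and with constant multiples of $\vartheta_0,\vartheta_1$.
\end{theorem}

\begin{proof}
Let $c:=K_0\mathcal K\mathcal C$, $\eta:=\gamma-\varepsilon-\delta$ and $g(s):=\sqrt c\,e^{-\eta s/2}$, so that $\int_0^\infty g^2=q$. For $0\le p\le s$, the hypotheses give
\begin{equation}\label{kernel}
\|C(s)\Phi_A(s,p)K(p)\|\le c\,e^{-\eta s+(a-\varepsilon-\delta)(s-p)}\le g(s)g(p).
\end{equation}

Let $y$ and $\tilde y$ be the outputs of \eqref{open} and \eqref{closed} with the same state $v$ at time $t$, and let $\|\cdot\|_2$ be the $L^2$ norm on $[t,t+\sigma]$. Variation of constants in $\dot x=Ax-K\tilde y$ yields
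\[
y(s)-\tilde y(s)=\int_t^sC(s)\Phi_A(s,p)K(p)\tilde y(p)\,dp .
\]
Put $z(s):=\int_t^sg(p)|\tilde y(p)|\,dp$, a nondecreasing function. By \eqref{kernel} we have $|y-\tilde y|\le gz$, and so
\[
\|y-\tilde y\|_2\le\sqrt q\,z(t+\sigma).
\]

We bound $z(t+\sigma)$ in two ways. The Cauchy--Schwarz inequality gives $z(t+\sigma)\le\sqrt q\,\|\tilde y\|_2$. Moreover, $z(t)=0$ and $\dot z=g|\tilde y|\le g|y|+g^2z$, so Gronwall's inequality gives
\[
z(t+\sigma)\le e^q\int_t^{t+\sigma}g(s)|y(s)|\,ds\le e^q\sqrt q\,\|y\|_2 .
\]
By the triangle inequality,
\[
\|y\|_2\le(1+q)\|\tilde y\|_2\qquad\text{and}\qquad\|\tilde y\|_2\le(1+qe^q)\|y\|_2 .
\]
Squaring and using \eqref{gram}, we obtain \eqref{compare}. The last assertion follows by combining \eqref{compare} with \eqref{nuco}.
\end{proof}

\section{Conclusions and comments}

With Definition \ref{defNUCO}, the preservation of NUCO by output feedback reduces by compactness to the preservation of CO, and holds for all measurable, locally bounded coefficients. Growth hypotheses play a role only when one wants to keep track of $\sigma_0$, $\nu_0$, $\nu_1$ and the bounding functions. We close with two comments on this point.

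\medskip

\noindent a) To keep $\sigma_0,\nu_0,\nu_1$, it is enough to assume \eqref{H1} with real exponents such that $\gamma\ge\varepsilon+\delta$. Indeed, \eqref{kernel} then holds for $t\le p\le s\le t+\sigma$ with the constant function $g=\sqrt c\,e^{|a-\varepsilon-\delta|\sigma/2}$. The rest of the proof uses only $\int_t^{t+\sigma}g^2\le q$, so \eqref{compare} holds with $q=c\,\sigma e^{|a-\varepsilon-\delta|\sigma}$. This number does not depend on $t$, and the resulting factors can be absorbed into $\vartheta_0(\sigma)$ and $\vartheta_1(\sigma)$.

\medskip

\noindent b) By Subsection 3.2, requiring $\sigma_0$ to be bounded gives a notion that is strictly stronger than CO. Under \eqref{H1}--\eqref{H2}, Theorem \ref{quant} shows that output feedback preserves this notion too, as well as any other obtained by restricting the admissible functions $\sigma_0$.

\begin{thebibliography}{9}

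\bibitem{H}
I.~Huerta,
\emph{Nonuniform complete observability; preservation by output feedback and duality results},
arXiv:2410.04656, 2024.

\bibitem{HM1}
I.~Huerta and P.~Monz\'on,
\emph{Detectability via observability in a nonuniform framework: dual relationship with controllability and stabilizability},
arXiv:2508.09918, 2025.

\bibitem{HM2}
I.~Huerta and P.~Monz\'on,
\emph{Reciprocal relationship between detectability and observability in a non-uniform setting},
arXiv:2512.13589, 2025.

\bibitem{HMR}
I.~Huerta, P.~Monz\'on and G.~Robledo,
\emph{Controllability and feedback stabilizability in a nonuniform framework},
arXiv:2402.08870, 2024.

\bibitem{IS}
P.~A. Ioannou and J.~Sun,
\emph{Robust Adaptive Control},
Prentice Hall, 1996.

\bibitem{Kalman}
R.~E. Kalman,
\emph{Contributions to the theory of optimal control},
Bol. Soc. Mat. Mexicana (2) \textbf{5} (1960), 102--119.

\bibitem{SB}
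S.~Sastry and M.~Bodson,
\emph{Adaptive Control: Stability, Convergence, and Robustness},
Prentice Hall, 1989.

\bibitem{ZZ}
L.~Zhang and Q.~Zhang,
\emph{Observability conservation by output feedback and observability Gramian bounds},
Automatica \textbf{60} (2015), 38--42.

\end{thebibliography}

\end{document}
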